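# Tight Bounds for Finding Fourier Coefficients of Bounded Pseudo-Boolean Functions of Small or Large Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A real function on $\{0,1\}^n$ is $k$-bounded if it is a polynomial of degree at most $k$. Choi, Jung, and Kim showed that, for constant $k$, such a function with $m$ non-zero Fourier coefficients can be found with $\mathcal O(m\log n)$ evaluations. We let $k$ grow, and count the exact evaluations needed by randomized algorithms with constant error and unrestricted computation. For $k\le(\frac12-\varepsilon)\log_2 m$, we show that this number is
$$\Theta\left(\frac{mk\log(2n/k)}{\log m}\right),$$
with constants depending only on $\varepsilon$, and that it is attained non-adaptively. For every $k$, we prove an upper bound with the additional term $mk$ and a lower bound with the additional term $m\max\{k-\log_2m,0\}$. Hence the query complexity is also determined when $k\ge(1+\varepsilon)\log_2m$ or $n\ge km^\varepsilon$. In the remaining range, the bounds differ by a factor $\mathcal O(\log m)$. The main tool is an entropy inequality for the value of a random polynomial whose coefficients may be arbitrarily dependent.

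## 1 Introduction

A function $f:\{0,1\}^n\to\mathbb R$ is *$k$-bounded* if it is a sum of functions of at most $k$ bits each. We call $k$ the *order*. The non-zero Fourier coefficients of $f$ then lie among $N=\sum_{j\le k}\binom nj$ candidates. We wish to find them from few exact evaluations of $f$. The problem arises in the study of fitness landscapes and in evolutionary computation, where the coefficients describe which bits interact (see [CJK08]).

Throughout, $1\le k\le n$, $2\le m\le N$, logarithms are to base 2, and $a_+=\max\{a,0\}$. Let $Q(n,k,m)$ be the least worst-case number of evaluations with which a randomized adaptive algorithm finds, with probability at least $2/3$, any given $k$-bounded function having at most $m$ non-zero Fourier coefficients. The coefficients are arbitrary reals, and computation is not restricted.

Choi, Jung, and Kim [CJK08] proved $Q=\mathcal O(m\log n)$ for constant $k$. Their bound for general $k$ is $\mathcal O(16^kk^2m\log n)$, and they asked for a better dependence on $k$. Later work improved their theorem in two separate ways.

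- For constant $k$, the hypergraph reconstruction theorem of Bshouty and Mazzawi [BM10] gives the optimal bound $\mathcal O(m\log n/\log m)$. The constant in their proof grows at least exponentially with $k$. Choi [Cho13] attained this bound in polynomial time for $k=2$.
- For growing $k$, Amrollahi, Zandieh, Kapralov, and Krause [AZKK19] obtained $\mathcal O(mk\log n)$, without the saving of $\log m$.

For functions sparse in the AND basis, Erginbas, Kang, Polito, and Ramchandran [EKPR26] recently obtained $\mathcal O(mk\log(n/k))$ under a non-cancellation assumption. This too is a factor $\log m$ above the counting bound.

We obtain the saving of $\log m$ and the optimal dependence on $k$ together.

**Theorem 1** *Let $0<\varepsilon\le\frac1{10}$ and $k\le(\frac12-\varepsilon)\log m$. There is a non-adaptive randomized algorithm that finds any given $k$-bounded function with at most $m$ non-zero Fourier coefficients, with probability at least $2/3$, from*
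$$\mathcal O_\varepsilon\left(\frac{mk\log(2n/k)}{\log m}\right)$$
*evaluations. The implied constant depends only on $\varepsilon$.*

The bound can be far below $mk$, the number of variable occurrences in $m$ terms of degree $k$. For instance, if $n\ge32k$ and $m\ge\sqrt N$, then $\mathcal O(m)$ evaluations suffice, with an absolute constant. Using Theorem 1 as a subroutine, we treat every order.

**Theorem 2** *For all $n,k,m$, with an absolute implied constant,*
$$Q(n,k,m)=\mathcal O\left(\frac{mk\log(2n/k)}{\log m}+mk\right).$$

For large $k$, the second term is necessary.

**Theorem 3** *For all $n,k,m$, with an absolute implied constant,*
$$Q(n,k,m)=\Omega\left(\frac{mk\log(2n/k)}{\log m}+m(k-\log m)_+\right).$$

Comparing the three theorems gives the following.

**Corollary 4** *Fix $\varepsilon>0$. If $k\le(\frac12-\varepsilon)\log m$, or $k\ge(1+\varepsilon)\log m$, or $n\ge km^\varepsilon$, then*
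$$Q(n,k,m)=\Theta_\varepsilon\left(\frac{mk\log(2n/k)}{\log m}+m(k-\log m)_+\right).$$
*In all other cases, this expression is within a factor $\mathcal O(\log m)$ of $Q(n,k,m)$.*

Theorem 1 requires an average evaluation to yield $\Omega(\log m)$ bits. The proof in [BM10] obtains these bits from the anti-concentration of a linear form. In $n$ variables, this supplies only $\mathcal O(\log n)$ bits, which is too few when $m$ is superpolynomial in $n$. We instead split the set of terms recursively into two *unequal* parts, and show that each of $\Omega(\log m)$ levels adds entropy to the value of the function.

Several ingredients come from earlier work. Hashing Fourier coefficients and subtracting those recovered is standard in sparse Fourier transforms [HIKP12, LR15, AZKK19]. Following entropy through sums and differences is the method of polarization [Ari09]. Haghighatshoar, Abbe, and Telatar [HAT12] applied it to Hadamard measurements of independent, identically distributed coefficients, whereas we need it for arbitrary posterior distributions. Entropy growth in torsion-free groups was studied by Tao [Tao10]. Nearly pairwise independent triples with sum zero appear, in characteristic 2, in [GGMT25], whose main theorem we also use. The first term of Theorem 3 is the usual counting bound (see [BM10, EKPR26]). The second adapts to adaptive queries an argument that Haviv and Regev [HR16] gave for random samples.

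Section 2 collects tools, and Section 3 proves the entropy inequality. Sections 4, 5, and 6 prove Theorems 1, 2, and 3. Section 7 discusses error probability and running time, and Section 8 lists open problems.

## 2 Preliminaries

### 2.1 The Fourier Transform

We identify subsets of $[n]$ with vectors of $\mathbb F_2^n$. Write $\psi_\alpha(x)=(-1)^{\alpha\cdot x}$ and $f=\sum_\alpha\widehat f(\alpha)\psi_\alpha$. The non-zero summands are the *terms* of $f$, and their indices form its *spectrum*. Thus $f$ is $k$-bounded exactly when its spectrum lies in $\mathcal K=\{\alpha:|\alpha|\le k\}$. Put $L=\log N$, so that $L\ge\log m$.

We use the estimate
$$\sum_{j\le u}\binom bj\le(eb'/u)^u\qquad(u>0,\ b'\ge\max\{b,u\}).\tag{1}$$
Together with $N\ge\max\{2^k,(n/k)^k\}$, it gives $L=\Theta(k\log(2n/k))$.

**Proposition 1**

(a) *A non-zero function with $t$ terms is non-zero on at least a $1/t$ fraction of the cube. A non-zero $k$-bounded function is non-zero on at least a $2^{-k}$ fraction.*

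(b) *For every set $S$ of $t$ vectors, there are points $z_1,\dots,z_t$ such that the matrix $(\psi_\alpha(x+z_i))_{i\le t,\alpha\in S}$ is invertible for every $x$.*

(c) *For every non-empty $\mathcal D\subseteq\mathbb F_2^n$, there are $\lceil2\log|\mathcal D|\rceil$ points $x_i$ that separate $\mathcal D$, meaning that $\alpha\mapsto(\alpha\cdot x_i)_i$ is injective on $\mathcal D$.*

Part (a) consists of the uncertainty principle and the Schwartz–Zippel bound for the cube (see [O'D14]). Part (b) holds because characters are linearly independent and translation only changes the signs of columns. Part (c) follows by choosing random points.

A set in $\mathbb F_2^n$ is *Sidon* if no four distinct members sum to zero.

**Lemma 5** *If $g\ne0$ has its spectrum in a union of two Sidon sets, then $\Pr_x[g(x)\ne0]\ge1/12$.*

**Proof:** Write $g=g_1+g_2$ with disjoint Sidon spectra. Only paired indices contribute to $\mathrm E g_i^4$, so $\mathrm Eg_i^4\le3(\mathrm Eg_i^2)^2$. Hence
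$$\|g\|_4\le3^{1/4}(\|g_1\|_2+\|g_2\|_2)\le12^{1/4}\|g\|_2.$$
By Cauchy–Schwarz, $(\mathrm Eg^2)^2\le\Pr[g\ne0]\,\mathrm Eg^4$. ■

### 2.2 Hashing

To hash into $B=2^b$ buckets, choose a uniform $b\times n$ matrix $A$ over $\mathbb F_2$ and a uniform $a\in\mathbb F_2^b$. Put $\alpha$ in bucket $A\alpha+a$. Any three distinct vectors receive independent uniform buckets. Let $f_w$ be the sum of the terms in bucket $w$. Then
$$f(x+A^{\mathsf T}z)=\sum_w(-1)^{(w+a)\cdot z}f_w(x).$$
Thus $B$ evaluations of $f$ give $f_w(x)$ for all $w$.

Our algorithms maintain an estimate of $f$, initially zero. The difference between $f$ and the estimate is the *residual*. Evaluating it costs one evaluation of $f$ at the same point, so using it requires no adaptivity. The next lemma is the standard scheme of [HIKP12, AZKK19].

**Lemma 6** *Let $|\mathcal D|\ge2$ and $M\ge1$. A function with at most $M$ terms and spectrum in the known set $\mathcal D$ can be found with probability at least $0.99$ from $\mathcal O(M\log|\mathcal D|)$ non-adaptive evaluations.*

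**Proof:** Fix points separating $\mathcal D$, together with the point $0$. In round $i=0,\dots,\lfloor\log M\rfloor$, hash the residual into $B_i$ buckets, where $B_i$ is the least power of two at least $1000M(3/4)^i$. Evaluate all buckets at the fixed points. Whenever the values of a bucket agree with some $c\psi_\alpha$, where $c\ne0$ and $\alpha\in\mathcal D$, add this uniquely determined term to the estimate.

A term alone in its bucket is removed from the residual. A bucket with several terms creates at most one new term. So if the residual has $t\le M/2^i$ terms, the next residual has at most $\frac32t^2/B_i$ terms in expectation. It has more than $M/2^{i+1}$ terms with probability at most $0.003(2/3)^i$. These probabilities sum to less than $0.01$. If none of these events occurs, the last residual is zero. Finally, $\sum_iB_i=\mathcal O(M)$. ■

### 2.3 Large Families of Small Sets

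From here through Section 4, we assume the hypotheses of Theorem 1 and that $m$ is sufficiently large in terms of $\varepsilon$. For bounded $m$, Lemma 6 already proves Theorems 1 and 2.

**Lemma 7** *There is a set $\mathcal V$ of at most $N^6$ vectors with the following property. For every $S\subseteq\mathcal K$ with $|S|\ge2m^{1-\varepsilon}$, some $v\in\mathcal V$ satisfies*
$$\frac\varepsilon4\le\frac{|\{\alpha\in S:\alpha\cdot v=1\}|}{|S|}\le\frac12-\frac\varepsilon4.$$

**Proof:** With positive probability, no non-zero member of $\mathcal K$ is orthogonal to the span $U$ of $\lceil L\rceil$ random vectors. Fix such a $U$, and let
$$\mathcal V=\{(u\setminus D)\cap[i]:u\in U,\ |D|\le3k,\ i\in[n]\}.$$
Then $|\mathcal V|\le2N\cdot N^3\cdot n\le N^6$.

Let $\theta=(1-\varepsilon)/2$, and let $D$ consist of the coordinates lying in more than $\theta|S|$ members of $S$. Then $|D|\le k/\theta\le\min\{3k,(1-\varepsilon)\log m\}$. So at least half of the members of $S$ are not contained in $D$. Each of them has odd intersection with $u\setminus D$ for half of all $u\in U$. Hence, for some $u$, at least a quarter of $S$ has odd intersection with $u\setminus D$.

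Build $u\setminus D$ by adding its coordinates in increasing order. The fraction with odd intersection starts at zero and changes by at most $\theta$ per step. When it first reaches $\varepsilon/4$, it is at most $\frac12-\frac\varepsilon4$. ■

Let $E(S)$ count the quadruples in $S^4$ with sum zero. The Balog–Szemerédi–Gowers theorem (see [TV06]) says that if $E(S)\ge|S|^3/K$ with $K\ge2$, then some $S'\subseteq S$ has $|S'|\ge K^{-\mathcal O(1)}|S|$ and $|S'+S'|\le K^{\mathcal O(1)}|S'|$. By [GGMT25, Theorem 1.2], a set $S'\subseteq\mathbb F_2^n$ with $|S'+S'|\le K'|S'|$ is covered by at most $2K'^{12}$ cosets of a subspace of size at most $|S'|$. Together they give the following.

**Proposition 2** *There is an absolute constant $C>0$ with the following property. If $S\subseteq\mathbb F_2^n$ is non-empty, $K\ge2$, and $E(S)\ge|S|^3/K$, then some affine subspace of size at most $|S|$ contains at least $|S|/K^C$ members of $S$.*

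**Lemma 8** *Let $\kappa=\varepsilon^2/(C+1)$. Every $S\subseteq\mathcal K$ with $|S|\le m$ has $E(S)\le m^{3-\kappa}$.*

**Proof:** Suppose not. Since $E(S)\le|S|^3$, we have $|S|\ge m^{1-\kappa}$. Proposition 2 with $K=m^\kappa$ gives an affine subspace, of dimension $r\le s=\lceil\log m\rceil$, containing at least $m^{1-\varepsilon^2}$ members of $\mathcal K$. This subspace projects bijectively onto some $r$ coordinates. By Hoeffding's inequality, it therefore contains at most
$$\sum_{j\le k}\binom sj\le2^se^{-2\varepsilon^2s}\le2m^{1-2\varepsilon^2}$$
members of $\mathcal K$. This is a contradiction for large $m$. ■

## 3 Entropy of a Function Evaluation

### 3.1 The Gain from One Split

All random variables in this section take finitely many values. We write $\mathbf H$ for entropy and $\mathbf I$ for mutual information. A variable has *min-entropy at least $a$* if each value has probability at most $2^{-a}$. For a random function $F$, put
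$$\Phi(F)=2^{-n}\sum_x\mathbf H(F(x)).$$
Conditioning on another variable does not increase $\Phi$ on average.

**Lemma 9** *Let $X=(X_1,X_2,X_3)$ be a real random vector with $X_1+X_2+X_3=0$. Let $X'$ be an independent copy, and $\pi=\Pr[X\ne X']$. Then $\sum_{i<j}\mathbf I(X_i;X_j)\ge\pi/24$.*

**Proof:** Let $s_i\in\{-1,0,1\}$ be the sign of $X_i-X_i'$. If $X\ne X'$, both non-zero signs occur, and so $s_1s_2+s_1s_3+s_2s_3=-1$. Thus $\sum_{i<j}\mathrm E[s_is_j]=-\pi$.

Each $s_i$ is symmetric and is non-zero with probability at most $\pi$. Under the product of the laws of $s_i$ and $s_j$, the mean of $e^{-s_is_j/6}$ is therefore at most $1+\pi(\cosh\frac16-1)\le1+\pi/36$. Apply the variational inequality $D(P\|P')\ge\mathrm E_P\phi-\ln\mathrm E_{P'}e^\phi$, which holds in nats and hence also in bits. With data processing, it gives
$$2\mathbf I(X_i;X_j)\ge\mathbf I(s_i;s_j)\ge-\tfrac16\mathrm E[s_is_j]-\tfrac\pi{36}.$$
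The right sides sum to $\pi/12$ over the three pairs. ■

**Lemma 10** *Suppose that the spectrum of $F$ is always Sidon. Fix $v$, let $F_1$ be the sum of the terms with $\alpha\cdot v=1$, and let $F_2=F-F_1$. If $F'$ is an independent copy of $F$ and $0\le\omega\le\frac12$, then*
$$\Phi(F)\ge\omega\Phi(F_1)+(1-\omega)\,\mathrm E_{g\sim F_1}\Phi(F_2\mid F_1=g)+\frac{\min\{\omega,\frac12-\omega\}}{288}\Pr[F\ne F'].$$

**Proof:** Fix $x$. Put $Y_i=F_i(x)$, $P=F(x)=Y_2+Y_1$, and $R=F(x+v)=Y_2-Y_1$. The pairs $(Y_1,Y_2)$, $(P,R)$, $(P,Y_1)$, and $(R,Y_1)$ determine one another. Expanding the mutual informations gives the identity
$$\begin{aligned}\frac{\mathbf H(P)+\mathbf H(R)}2={}&\omega\mathbf H(Y_1)+(1-\omega)\mathbf H(Y_2\mid Y_1)\\&+\omega\mathbf I(P;R)+(\tfrac12-\omega)\big(\mathbf I(P;Y_1)+\mathbf I(R;Y_1)\big).\end{aligned}$$
By Lemma 9 for $(P,-R,-2Y_1)$, the second line is at least $\min\{\omega,\frac12-\omega\}\Pr[F(x)\ne F'(x)]/24$. Also $\mathbf H(Y_2\mid Y_1)\ge\mathbf H(Y_2\mid F_1)$. Average over $x$ and apply Lemma 5 to $F-F'$. ■

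### 3.2 Entropy Theorem

The gain in Lemma 10 vanishes at $\omega=\frac12$, which is why we need unequal splits. Put $\rho=\varepsilon/8$. Choose $\gamma\in(0,1)$ with $(\frac12-\rho)^\gamma<\frac12$, and set
$$\eta=\min\{\gamma\rho,\ \tfrac12-(\tfrac12-\rho)^\gamma\},\qquad c=\eta/2304.$$
These constants depend only on $\varepsilon$.

Every non-empty set is *$0$-splittable*. For $j\ge1$, a non-empty set $S$ is *$j$-splittable* if, for some $v\in\mathcal V$, the set $S_1=\{\alpha\in S:\alpha\cdot v=1\}$ satisfies $\rho\le|S_1|/|S|\le\frac12-\rho$, and both $S_1$ and $S\setminus S_1$ are $(j-1)$-splittable.

**Theorem 11** *Suppose that the spectrum of $F$ is always a $j$-splittable Sidon subset of $\mathcal K$ of size $t$. If $h>0$ and $F$ has min-entropy at least $h+12(2^j-1)L$, then*
$$\Phi(F)\ge cj\left(\frac h{tL}\right)^\gamma.$$

**Proof:** We use induction on $j$, the case $j=0$ being trivial. Let $j\ge1$, and put $u=h/(tL)$ and $a=h+12(2^j-1)L$. Note that $2^j\le t\le N$.

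*Case $u\ge2$.* Given its spectrum $S$, the function $F$ is determined by its values at $x+z_1,\dots,x+z_t$, by Proposition 1(b). Averaging over $x$ and $S$ gives $\mathbf H(F\mid S)\le t\Phi(F)$. Since $\mathbf H(S)\le tL$, we get $\Phi(F)\ge(u-1)L\ge uj/2\ge cju^\gamma$.

*Case $u<2$.* For each possible spectrum, fix a vector $v$ witnessing that it is $j$-splittable. This defines a random vector $v(F)$ and a decomposition $F=F_1+F_2$. Let $t_1$ be the number of terms of $F_1$. Let $w$ be the probability of the realized value of $(v(F),F_1)$, and put
$$i=\min\{\lfloor\log(1/w)\rfloor,\lceil a\rceil\}.$$
Call $(v,t_1,i)$ the *type* of $F$. It is a function of $(v,F_1)$. Since $a\le14NL$ and $N$ is large, there are at most $N^6\cdot N\cdot N^3=N^{10}$ types. The types of probability below $N^{-11}$ have total probability at most $1/N$.

Condition on any other type. Then:

- $F$ has min-entropy at least $a-11L\ge1$, so two independent copies differ with probability at least $\frac12$.
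- $F_1$ has min-entropy at least $i-11L$, because $w\le2^{-i}$.
- Given any value of $F_1$, the function $F_2$ has min-entropy at least $a-i-1$. Indeed, its probabilities are at most $2^{-a}/w$, and $w>2^{-i-1}$ unless $i=\lceil a\rceil$, in which case the assertion is trivial.

The last two bounds sum to at least $a-12L=h+2\cdot12(2^{j-1}-1)L$. So, for some $\lambda\in[0,1]$, the induction hypothesis applies to $F_1$ with $\lambda h$ and to $F_2$ given $F_1$ with $(1-\lambda)h$. For a part whose share is zero, we simply use $\Phi\ge0$. Writing $p=t_1/t$, we obtain
$$\Phi(F_1)\ge c(j-1)\Big(\frac{\lambda u}p\Big)^\gamma,\qquad\Phi(F_2\mid F_1=g)\ge c(j-1)\Big(\frac{(1-\lambda)u}{1-p}\Big)^\gamma.$$

Choose $\omega=p^\gamma$ if $\lambda\ge p$, and $\omega=1-(1-p)^\gamma$ otherwise. In the first case $\omega\in[\rho,(\frac12-\rho)^\gamma]$, and in the second $\omega\in[\gamma p,p]$. Hence $\eta\le\omega\le\frac12-\eta$. Moreover,
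$$\omega\Big(\frac\lambda p\Big)^\gamma+(1-\omega)\Big(\frac{1-\lambda}{1-p}\Big)^\gamma\ge1.$$
To see this, fix $\omega$. The left side is concave in $\lambda$ and equals 1 at $\lambda=p$. It also equals 1 at $\lambda=1$ for the first choice of $\omega$, and at $\lambda=0$ for the second.

By Lemma 10, the value of $\Phi(F)$ conditional on the type is at least
$$c(j-1)u^\gamma+\eta/576=c(j-1)u^\gamma+4c\ge c(j+1)u^\gamma.$$
Averaging over types, and using $j+1\le N$, we get $\Phi(F)\ge(1-1/N)c(j+1)u^\gamma\ge cju^\gamma$. ■

## 4 Finding Functions of Small Order

### 4.1 Algorithm for Small Order

Put $T=m^{\kappa/5}$, and let $J$ be the largest integer with $\rho^{-J}\le T^{0.1}$. Then $J=\Theta_\varepsilon(\log m)$ and $2^J\le T^{0.1}$. Call $S\subseteq\mathcal K$ *regular* if it is Sidon, $|S|\le T$, and either $|S|\le T^{0.9}$ or $S$ is $J$-splittable. The algorithm uses the following decoder, whose existence is proved in Section 4.2.

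**Lemma 12** *For $T^{-0.1}\le\delta\le1$, there is a randomized decoder that receives the values of a function $g$ at $\mathcal O_\varepsilon(TL/(\delta\log m))$ independent uniform points. It always outputs a $k$-bounded function with at most $T$ terms. For every $g$ with regular spectrum, it outputs $g$ with probability at least $1-\delta$.*

For $i=0,\dots,\lceil\log\log m\rceil-1$, put $M_i=m/2^i$ and $\delta_i=10^{-8}(0.81)^i$, and perform the following round with fresh randomness.

1. Hash the residual into $B$ buckets, where $B$ is the power of two with $2M_i/T\le B<4M_i/T$.
2. Draw the points for Lemma 12 with error $\delta_i$, and evaluate every bucket at these points.
3. Decode each bucket, and add all outputs to the estimate.

Finally, apply Lemma 6 to the residual with $\mathcal D=\mathcal K$ and $M=m/\log m$. No query point depends on an answer.

### 4.2 Algorithm Analysis

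**Proof of Lemma 12:** We use three batches of points.

*First batch: passing to a finite class.* Let $S$ be the spectrum of $g$. Consider the space of functions with spectrum in $S$ that vanish at the points drawn so far. While this space is non-zero, each new point lowers its dimension with probability at least $1/12$, by Lemma 5. By Markov's inequality, after $\lceil48T/\delta\rceil$ points the evaluation matrix of $S$ has full column rank with probability at least $1-\delta/4$.

Let $\mathcal C$ consist of the functions that agree with these observations and have a regular spectrum whose evaluation matrix has full column rank. Each spectrum contributes at most one function. So $\mathcal C$ has at most $N^t$ members with $t$ terms, and $\log|\mathcal C|\le2TL$. Also $g\in\mathcal C$ with probability at least $1-\delta/4$.

Fix $\mathcal C$. We show that, for every prior distribution of $F$ on $\mathcal C$, some decoding rule identifies $F$ from the other two batches with error at most $3\delta/4$. The batch sizes will not depend on the prior. There are finitely many possible observations, and hence finitely many rules. The minimax theorem then gives a randomized rule with this error for each member of $\mathcal C$, which proves the lemma. On data consistent with no member of $\mathcal C$, the decoder outputs zero.

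*Second batch: passing to a short list.* Let $\mu_i$ be the posterior after $i$ points of this batch, and put $\sigma_i=\log(1/\mu_i(F))$. If $x$ is the next point, then
$$\sigma_i-\sigma_{i+1}=\log\frac1{\mu_i\{g':g'(x)=F(x)\}}\ge0.\tag{2}$$
Let $s_*=\lceil2T^{0.9}L\rceil$. For integers $s\ge s_*$ and $0\le t\le T$, the *cell* $(s,t)$ consists of the $g'\in\mathcal C$ with $t$ terms and $\lfloor\log(1/\mu_i(g'))\rfloor=s$. Call a cell *heavy* if its $\mu_i$-mass is at least $2^{-s/4}$. The other cells have total mass at most $(T+1)\sum_{s\ge s_*}2^{-s/4}\le\delta/4$.

A cell has mass at most $N^t2^{-s}$. So a heavy cell has $tL\ge3s/4$. This forces $t>T^{0.9}$, and thus its spectra are $J$-splittable. Conditional on a heavy cell, $F$ has min-entropy at least $3s/4\ge s/2+12\cdot2^JL$.

The conditional mean of (2) is an average of cross-entropies, so it is at least $\Phi(F\mid\text{cell})$. By Theorem 11, this is at least $cJ(s/(2TL))^\gamma$. On the cell we have $\sigma_i\le2s$, so concavity gives
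$$\sigma_i^{1-\gamma}-\sigma_{i+1}^{1-\gamma}\ge(1-\gamma)(2s)^{-\gamma}(\sigma_i-\sigma_{i+1}).$$
Averaging over cells and earlier observations,
$$\mathrm E\big[\sigma_i^{1-\gamma}-\sigma_{i+1}^{1-\gamma}\big]\ge(1-\gamma)cJ(4TL)^{-\gamma}\big(\Pr[\sigma_i\ge s_*]-\delta/4\big).$$
By Jensen's inequality, $\mathrm E\sigma_0^{1-\gamma}\le(2TL)^{1-\gamma}$. Sum over $i<q$ and use the monotonicity of $\sigma_i$ to get
$$\Pr[\sigma_q\ge s_*]\le\frac\delta4+\frac{4TL}{(1-\gamma)cJq}.$$
This is at most $\delta/2$ for $q=\lceil16TL/((1-\gamma)cJ\delta)\rceil$.

*Third batch: choosing from the list.* At most $2^{s_*}$ functions have $\mu_q$-mass above $2^{-s_*}$, and $F$ is among them with probability at least $1-\delta/2$. By Lemma 5, another $\lceil12(s_*+\ln(4/\delta))\rceil$ points eliminate all wrong members of this list with probability at least $1-\delta/4$.

Since $L\ge\log m$ and $J=\Theta_\varepsilon(\log m)$, all three batches have the stated size. ■

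**Lemma 13** *Let $m/\log m\le M\le m$, and let $S\subseteq\mathcal K$ have at most $M$ members. Hash $S$ into $B$ buckets, where $2M/T\le B<4M/T$. For each $w$, the content $S_w$ of bucket $w$ is regular with probability at least $1-2T^{-0.1}$, and $\mathrm E|S_w|^2\le T^2$.*

**Proof:** The mean and variance of $|S_w|$ are at most $T/2$. This gives the moment bound and $\Pr[|S_w|>T]\le2/T$. Four distinct vectors all fall in bucket $w$ with probability at most $B^{-3}$. By Lemma 8, $S_w$ fails to be Sidon with probability at most $m^{3-\kappa}/B^3\le T^{-2}\log^3m$.

If $|S|\le BT^{0.8}$, then $|S_w|>T^{0.9}$ has probability at most $T^{-0.1}$, and we are done.

Otherwise, split $S$ recursively to depth $J$ by Lemma 7. This is possible because every set obtained has size at least
$$\rho^J|S|\ge BT^{0.7}\ge2MT^{-0.3}\ge2m^{1-\varepsilon}.$$
Each of these sets has at least $T^{0.7}$ members in bucket $w$ in expectation. By Chebyshev's inequality, all these counts are within a factor $1\pm\varepsilon/16$ of their means, except with probability $\mathcal O_\varepsilon(2^JT^{-0.7})=\mathcal O_\varepsilon(T^{-0.6})$. When they are, every splitting ratio inside the bucket lies in $[\rho,\frac12-\rho]$, so $S_w$ is $J$-splittable. ■

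**Proof of Theorem 1:** In every round, $M_i\ge m/\log m$ and $\delta_i\ge10^{-8}/\log m\ge2T^{-0.1}$. Suppose that the residual has at most $M_i$ terms before round $i$. By Lemmas 12 and 13, each bucket is decoded wrongly with probability at most $2\delta_i$. A correctly decoded bucket contributes no term to the next residual. Any other bucket contributes at most $|S_w|+T$ terms. By Cauchy–Schwarz, the expected number of remaining terms is at most
$$B\cdot2T\sqrt{2\delta_i}\le12M_i\sqrt{\delta_i}.$$
So more than $M_i/2$ terms remain with probability at most $24\sqrt{\delta_i}$. These probabilities sum to at most $0.024$. If none of these events occurs, at most $m/\log m$ terms remain, and Lemma 6 finds them with probability at least $0.99$.

The number of evaluations is
$$\sum_i\mathcal O_\varepsilon\Big(\frac{M_iL}{\delta_i\log m}\Big)+\mathcal O\Big(\frac{mL}{\log m}\Big)=\mathcal O_\varepsilon\Big(\frac{mL}{\log m}\Big),$$
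because $M_i/\delta_i=10^8m(1.62)^{-i}$. ■

## 5 Finding Functions of Arbitrary Order

### 5.1 Algorithm for Arbitrary Order

By Theorem 1 and Lemma 6, it remains to prove Theorem 2 when $k>0.4\log m$ and $m$ exceeds a large absolute constant. We cut each index $\alpha$ into short pieces, find the pieces by Theorem 1, and reassemble them.

Say that a function $g$ is *tagged* by a known matrix $A$ if $\alpha\mapsto A\alpha$ is injective on its spectrum and the pairs $(A\alpha,\widehat g(\alpha))$ are known. We refer to each term by its tag $A\alpha$.

**Lemma 14** *If $g$ is tagged and has $t$ terms, then for any $x$, the bits $\alpha\cdot x$ of all its terms can be found with $t$ evaluations.*

**Proof:** We have $g(x+A^{\mathsf T}z)=\sum_\alpha\widehat g(\alpha)\psi_\alpha(x)\psi_{A\alpha}(z)$. By Proposition 1(b), $t$ choices of $z$ determine all the numbers $\widehat g(\alpha)\psi_\alpha(x)$. ■

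Set
$$r=\lceil4\log m\rceil,\quad d=\lfloor\tfrac1{10}\log m\rfloor,\quad\ell=\lceil2^{60}k/d\rceil,\quad L'=d\log(en/k).$$
Then $\ell\le k\le n$, $\ell r=\mathcal O(k)$, and $\ell L'=\mathcal O(L)$.

**Step 1: tagging.** Choose a uniform $r\times n$ matrix $A$. Find the function $z\mapsto f(A^{\mathsf T}z)$ by Lemma 6 with $\mathcal D=\mathbb F_2^r$. The matrix is injective on the spectrum of $f$ with probability at least $1-m^{-2}$. So this step tags $f$ with probability at least $0.98$, using $\mathcal O(mr)=\mathcal O(mk)$ evaluations. Assume from now on that it succeeds.

**Step 2: finding the pieces.** Partition $[n]$ uniformly at random into $\ell$ groups whose sizes differ by at most one. A group $G$ has size at most $2n/\ell\le dn/k$. By (1), it has at most $2^{L'}$ subsets of size at most $d$. Treat each group as follows.

Choose a random $r\times n$ matrix $A_G$, uniform on the columns in $G$ and zero elsewhere. Find $A_G\alpha$ for every term by Lemma 14. Put terms with equal values in one *class*. For each class $P$, the function
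$$c_P(z)=\sum_{\alpha\in P}\widehat f(\alpha)\psi_{A\alpha}(z)$$
is known and non-zero.

Call $G$ *clean* if every *trace* $\alpha\cap G$ has size at most $d$ and distinct traces have distinct images under $A_G$. In that case, each class $P$ has a single trace $\beta_P$, and for $y$ supported in $G$,
$$f(A^{\mathsf T}z+y)=\sum_Pc_P(z)\psi_{\beta_P}(y).\tag{3}$$

Process the classes in passes until none remains. In a pass, choose $z$ to maximize the number $M\ge1$ of unprocessed classes with $c_P(z)\ne0$. Subtract the processed classes from (3). If $G$ is clean and the earlier passes were correct, this gives access to a $d$-bounded function $g(y)$ with $M$ terms, tagged by $A_G$.

- If $M<m^{1/4}$, apply Lemma 14 to $g$ at $\mathcal O(L')$ points separating the subsets of $G$ of size at most $d$.
- If $M\ge m^{1/4}$, then $d\le0.4\log M$. Run the algorithm of Theorem 1 on $g$, with order $\min\{d,|G|\}$ and $\varepsilon=\frac1{10}$. Compare the output with $g$ at $\lceil3\cdot2^d\ln m\rceil$ random points. Repeat until they agree, at most $\lceil2\log m\rceil$ times. Match the indices found to the classes through $A_G$.

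In either case, mark the $M$ classes as processed, and assign to each the subset of $G$ of size at most $d$ found for it. If an instruction cannot be carried out, assign the empty set.

**Step 3: correcting errors.** For each term $\alpha$, let $\widetilde\alpha$ be the union, over all groups, of the sets assigned to its classes. Take points $x_i$ separating the vectors of weight at most $k/\log m$. By Lemma 14, find all the bits $(\alpha+\widetilde\alpha)\cdot x_i$. These determine $\alpha$ provided that $|\alpha+\widetilde\alpha|\le k/\log m$.

### 5.2 Algorithm Analysis

**Proof of Theorem 2:** We first bound the error. For every term $\alpha$ and group $G$,
$$\mathrm E\binom{|\alpha\cap G|}d\le\binom kd\Big(\frac2\ell\Big)^d\le\Big(\frac{2e}{2^{60}}\Big)^d\le m^{-5}.\tag{4}$$
So $G$ is clean with probability at least $1-m^{-4}-m^{-2}$.

Suppose that $G$ is clean and the earlier passes were correct. Then a pass with $M<m^{1/4}$ is correct. By Theorem 1 and Proposition 1(a), any other pass errs with probability $\mathcal O(m^{-3}\log m)$, and there are at most $m^{3/4}$ such passes. Call $G$ *spoiled* if it is not clean or some pass errs. This has probability at most $3m^{-2}$.

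An unspoiled group contributes nothing to $|\alpha+\widetilde\alpha|$. A spoiled group contributes at most $d+|\alpha\cap G|\le2d+\binom{|\alpha\cap G|}d$. By (4),
$$\mathrm E\sum_\alpha|\alpha+\widetilde\alpha|\le m\ell(6dm^{-2}+m^{-5})=\mathcal O(k/m).$$
By Markov's inequality, Step 3 finds every index with probability $1-\mathcal O((\log m)/m)$.

Now we count evaluations. Forming the classes costs at most $\ell rm=\mathcal O(mk)$ in total.

Suppose that a pass has $M<m^{1/4}$ while $u$ classes are unprocessed. Averaging over $z$, and using Proposition 1(a) and Cauchy–Schwarz, gives
$$M\ge\sum_{P\text{ unprocessed}}\frac1{|P|}\ge\frac{u^2}m.$$
Hence $u<m^{5/8}$, and all such passes in one group cost $\mathcal O(m^{5/8}L')$ together.

In any other pass, one run and its test cost $\mathcal O(ML'/\log m)$, since $2^d\log m\le M$ and $L'\ge d$. While the group is unspoiled, the expected number of runs per pass is at most $3/2$. The values of $M$ in a group always sum to at most $m$. Thus the expected cost of these passes in one group is
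$$\big(\tfrac32+3m^{-2}\lceil2\log m\rceil\big)\cdot\mathcal O(mL'/\log m)=\mathcal O(mL'/\log m).$$
Over all $\ell$ groups, the passes cost $\mathcal O(mL/\log m)$ in expectation.

By (1), Step 3 costs
$$\mathcal O\Big(m+\frac{mk}{\log m}\log\frac{en\log m}k\Big)=\mathcal O\Big(\frac{mL}{\log m}+mk\Big).$$
Stop the algorithm if it exceeds 100 times the resulting bound on its expected cost. The bound then holds in the worst case, and the success probability remains above $2/3$. ■

## 6 Lower Bounds

**Proof of Theorem 3:** Write $Q=Q(n,k,m)$. For any finite family of admissible functions, we may fix the algorithm's random choices so that it is correct on at least two thirds of the family.

First, take the functions with exactly $m$ terms and coefficients in $\{1,\dots,m\}$. There are $\binom Nm m^m\ge N^m$ of them, and their values are integers in $[-m^2,m^2]$. So $(2m^2+1)^Q\ge\frac23N^m$, and $Q=\Omega(mL/\log m)$.

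Next, suppose that $k>\log m$. Put $s=\lfloor\log m\rfloor$ and $r=k-s\ge1$. Write the first $k$ input bits as $(x,y)\in\mathbb F_2^s\times\mathbb F_2^r$. For each $s\times r$ matrix $A$, let $f_A$ be the indicator of $x=Ay$. These $2^{sr}$ functions are $k$-bounded, and each has $2^s\le m$ terms.

If $y$ lies in the span of the $y$-parts of earlier queries answered 1, then $Ay$ is known and the query can be skipped. After this modification, at most $r$ answers equal 1. Their positions determine the whole run. Hence
$$\sum_{j\le r}\binom Qj\ge\tfrac23\,2^{sr}.$$
This forces $Q\ge r$, since otherwise the left side is at most $2^{r-1}$. By (1), $(eQ/r)^r\ge\frac232^{sr}$. Therefore
$$Q\ge\frac2{3e}\,r2^s\ge\frac{m(k-\log m)}{3e}.$$
The larger of the two bounds is at least half their sum. ■

## 7 Remarks on Query and Time Complexity

The theorem of [CJK08] has error $\mathcal O(1/n)$. Theorems 1 and 2 also hold with error $1/n$ if evaluations are counted in expectation. Reject any output that is not $k$-bounded or has more than $m$ terms. Test any other output at $\lceil\min\{2m,2^k\}\ln n\rceil$ random points, and repeat the algorithm until a test is passed. The expected number of runs is at most $3/2$, and by Proposition 1(a) the error is at most $1/n$. If $k\le\frac12\log m$, a test costs $\mathcal O(\sqrt m\,L)$. Otherwise it costs $\mathcal O(m\log n)=\mathcal O(mL/\log m+mk)$.

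For this expected-cost version of Theorem 1, $m$ need not be known. Start with the least $m'$ satisfying $k\le(\frac12-\varepsilon)\log m'$. Test each output at $\lceil2^k\ln(nm')\rceil$ points, and double $m'$ after each rejection. If $m'$ exceeds $N$, interpolate by Proposition 1(b). The cost bound at most doubles between guesses, while each guess $m'\ge m$ fails with probability at most $1/3$. So the expected cost keeps its order, and the error is at most $\sum_{m'}1/(nm')\le1/n$.

Our results concern query complexity only. The decoder of Lemma 12 comes from exhaustive search and the minimax theorem, and we claim no polynomial bound on its running time.

## 8 Conclusion

We determined the randomized query complexity of finding a $k$-bounded function with $m$ Fourier coefficients, up to a factor depending only on $\varepsilon$, unless $(\frac12-\varepsilon)\log m<k<(1+\varepsilon)\log m$ and $n<km^\varepsilon$. From about $k=\frac12\log m$ onward, a spectrum can fill a constant fraction of a subspace, so Lemma 8 no longer holds. It remains open whether Theorem 3 is tight in this range, and whether the bound of Theorem 1 can be attained in polynomial time for growing $k$.
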